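\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\gn}{\,|\,}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\TV}[1]{\nrm{#1}_{\mathrm{TV}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rk}{rk}
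\DeclareMathOperator{\sgn}{sgn}

\title{The Strong Law of Large Numbers without Diminishing Adaptation:\\
A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the weakest condition on the parameter sequence of an adaptive Markov chain Monte Carlo algorithm that guarantees the strong law of large numbers. For a given compact, continuous family of kernels satisfying drift and minorization conditions, it is that the forecast of a solution of Poisson's equation be revised by a total of $o(n)$ in $n$ steps. For all such families at once, it is that the parameter can be forecast any fixed number of steps ahead with vanishing average error. With finitely many kernels, this means zero entropy. The adaptation need not diminish. We give computable finite-sample bounds and matching lower bounds on the bias. As an application, we show that a sampler trained on random minibatches from its own history is consistent whatever its learning rule or learning rate.
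\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) is justified by the strong law of large numbers (SLLN), which says that averages along one run converge to expectations under the target $\pi$. An adaptive algorithm chooses its kernel $K_{\Gamma_t}$ at time $t$ by looking at its own output. Every kernel preserves $\pi$, but the choice is correlated with the current state, and the averages may converge to the wrong limit even on two states \citep{AT08}. A strong law for a continually adapting algorithm was proved by \citet{HST01}, and general theories followed in \citet{AR05} and \citet{AM06}. \citet{RR07} reduced the weak law to two hypotheses: the kernels should mix uniformly enough, and the adaptation should \emph{diminish}, meaning that consecutive kernels become close. \citet{KB08} asked what must be required of the sequence $(\Gamma_t)$ to obtain a strong law, with finite-sample bounds, for kernels sharing a minorization. They proposed uniform convergence of $\Gamma_t$.

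Since then the mixing hypothesis has been relaxed considerably \citep{AF10,FMP11}, and it is still being studied \citep{Ch26}. The hypothesis on the adaptation has changed less. One may adapt by large amounts but increasingly rarely \citep{CLR18,HR26}. The most general condition that we know is the \emph{waning adaptation} of \citet{LV24}, which covers both regimes by asking that the distances between consecutive kernels tend to zero in Ces\`aro mean. Kernels that keep changing have been handled in special situations: adaptation at regeneration times \citep{GRS98}, certain independence samplers \citep{HHH09}, and parameters independent of the chain \citep[Section 7]{LV24}. All these conditions are sufficient, and it has not been clear what is actually needed.

We approach the problem by replacing the size of a change with the extent to which it could not have been foreseen. Diminishing adaptation says that one particular forecast, ``the kernel will stay as it is'', becomes accurate. It turns out that any accurate forecast will do, and that nothing less will. The results are as follows.
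\begin{itemize}
\item For a given family of kernels and a given test function, Theorem~\ref{thm:main} describes exactly those laws of $(\Gamma_t)$ that guarantee the SLLN.
\item A law guarantees the SLLN for all families if and only if it is \emph{forecastable} (Theorem~\ref{thm:univ}). Otherwise the SLLN can fail for a reversible chain on two states.
\item With finitely many kernels, a set of admissible parameter sequences guarantees the SLLN if and only if it has zero packing entropy (Corollary~\ref{cor:ent}). The worst-case bias after $n$ steps is governed by the Horton--Strahler number of the tree of admissible sequences (Corollary~\ref{cor:rank}).
\end{itemize}
The sufficient conditions cover algorithms whose kernel changes by a fixed amount at every step for ever, such as those trained with a constant learning rate (Section~\ref{sec:apps}).

Several ingredients are borrowed. The martingale decomposition extends that of \citet{AM06}, using a Poisson equation for inhomogeneous chains as in \citet{SV05}. The proof of Theorem~\ref{thm:suff} modifies the comparison with a frozen chain in \citet{RR07}. The link between prediction and entropy is classical \citep{FMG92}, and the forecast in Corollary~\ref{cor:rank} is the optimal algorithm of \citet{Li88}. Two analogues guided us: the theorem of Kamae and Weiss that a selection sequence preserves normality exactly when it has zero entropy \citep{Ka73}, and the information-theoretic limits on feedback control of \citet{TL00}. To our knowledge the characterizations, and the adaptation rule that proves their necessity, are new.

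A word on the meaning of necessity. Diminishing, waning and increasingly rare adaptation are conditions on the law of $(\Gamma_t)$ alone, and ours are the weakest conditions of that kind. A particular algorithm can violate them and still be consistent, because of the way its parameters are coupled to its states. Theorem~\ref{thm:suff} covers many such algorithms.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:mart} contains the martingale decomposition and the worst-case adaptation rule. The strong laws are proved in Section~\ref{sec:slln}, and Section~\ref{sec:finite} gives the finite-sample bounds and applications. Routine lemmas are collected in the Appendix.

\section{Notation and Definitions}
\label{sec:notation}

Let the state space $\Omega$ and the parameter space $\G$ be standard Borel, and let $\pi$ be a probability measure on $\Omega$. A \emph{sampler} is a family $\{K_\g\}_{\g\in\G}$ of Markov kernels on $\Omega$, jointly measurable in $\g$ and the state, with $\pi K_\g=\pi$. We write $\g_{i:j}=(\g_i,\ldots,\g_j)$ and $K_{\g_{i:j}}=K_{\g_i}\cdots K_{\g_j}$, an empty product being the identity. Put $\TV{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$, and let $d\le1$ be a measurable pseudometric on $\G$ such that
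\[
\sup_x\TV{K_\g(x,\cdot)-K_{\g'}(x,\cdot)}\le d(\g,\g').
\]
The discrete metric always qualifies.

An \emph{adaptive chain} is a process $(X_t,\Gamma_t)_{t\ge1}$, adapted to a filtration $(\F_t)_{t\ge0}$, such that
\[
\P(X_{t+1}\in A\gn\F_t)=K_{\Gamma_t}(X_t,A),\qquad t\ge1.
\]
We set $\F_t=\F_0$ for $t<0$. The law $\lambda$ of $\Gamma=(\Gamma_t)_{t\geq1}$ on $\G^\N$ is the \emph{parameter law}. For a test function $f$, put $\bar f=f-\pi f$ and $\hat P_nf=n^{-1}\sum_{t=1}^nf(X_t)$. For a real sequence $(Y_t)$, put
\[
\av{Y_t}=\limsup_{n\to\infty}\frac1n\sum_{t=1}^nY_t .
\]

\begin{assumption}
\label{as:drift}
There are a measurable $V:\Omega\to[1,\infty)$, a probability measure $\xi$, and constants $p>1$, $a,m_0\in(0,1)$, $b<\infty$ and $L>2b/(1-a)$ such that for all $\g$,
\[
K_\g V^p\le a^pV^p+b^p,
\qquad
K_\g(x,\cdot)\ge m_0\,\xi\quad\text{whenever }V(x)\le L .
\]
\end{assumption}

The case $V\equiv1$ is the minorization condition of \citet{KB08}. Whenever Assumption~\ref{as:drift} is in force, adaptive chains are understood to have $\E V(X_1)^p<\infty$, and $C$ denotes a constant, possibly changing from line to line, that depends only on the constants in the assumption. We write $\nrm{g}_V=\sup|g|/V$.

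By Jensen's inequality, $K_\g V^q\le a^qV^q+b^q$ for $1\le q\le p$, and hence $\pi V^q\le b^q/(1-a^q)$. \citet{HM11} show that a kernel satisfying this drift condition with $q=1$, and the minorization above, contracts the distance $\int(1+\beta V)\,d|\mu-\nu|$ between probability measures by a factor $\theta<1$. Here $\beta>0$ and $\theta$ depend only on $a,b,m_0,L$. It follows that
\begin{equation}
\label{eq:contr}
\nrm{K_{\g_{1:m}}g-\pi g}_V\le C\theta^m\nrm{g}_V
\qquad\text{for all }m\ge0\text{ and }\g_1,\ldots,\g_m\in\G .
\end{equation}

\begin{assumption}
\label{as:cont}
$(\G,\rho)$ is a compact metric space, and $d$ can be chosen continuous.
\end{assumption}

This holds automatically when $\G$ is finite.

\begin{definition}
\label{def:fore}
The sequence $\Gamma$ is \emph{forecastable} with respect to $(\F_t)$ and $d$ if for every $m\ge1$ and $\eps>0$ there are $\F_{t-m}$-measurable $\hat\Gamma_t\in\G$ such that
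\[
\av{d(\Gamma_t,\hat\Gamma_t)}\le\eps\quad\text{almost surely.}
\]
For compact $(\G,\rho)$, a law $\lambda$ on $\G^\N$ is \emph{forecastable} if this holds under $\lambda$ with the natural filtration of $\Gamma$ and with $\rho$ in place of $d$.
\end{definition}

\begin{rem}
Waning adaptation in its almost sure form is the condition $\av{d(\Gamma_t,\Gamma_{t-1})}=0$. It implies forecastability, with $\hat\Gamma_t=\Gamma_{t-m}$. A parameter sequence independent of the chain's own randomness can be put into $\F_0$, and is then forecastable without error. More generally, $\Gamma$ is forecastable if $\Gamma_t$ is $\F_{t-m_t}$-measurable for some delays $m_t\to\infty$, however slowly these grow.
\end{rem}

\section{Bias via Martingale Differences}
\label{sec:mart}

Throughout this section Assumption~\ref{as:drift} holds and $|f|\le V$.

\subsection{Forecasting the solution of Poisson's equation}

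For a path $\g\in\G^\N$, define
\[
u_\g=\sum_{m\ge0}K_{\g_{1:m}}\bar f .
\]
By \eqref{eq:contr},
\begin{equation}
\label{eq:poisson}
\nrm{u_\g}_V\le C,\qquad \pi u_\g=0,\qquad u_\g=\bar f+K_{\g_1}u_{\g_{2:\infty}} .
\end{equation}
We would like to evaluate $u$ at the future path of $\Gamma$, but that path is not yet known. A \emph{forecast} is a sequence $(\Lambda_t)_{t\ge0}$ of $\F_t$-measurable random probability measures on $\G^\N$, where $\Lambda_t$ is read as a guess about $\Gamma_{t+1:\infty}$. It defines the random functions
\[
W_{t+1}=\int u_\g\,\Lambda_t(d\g),
\qquad
D_t=\int u_{(\Gamma_t,\g)}\,\Lambda_t(d\g)-W_t .
\]
Thus $D_t$ is the \emph{revision}, made at time $t$, of our estimate of $u_{\Gamma_{t:\infty}}$. Note that $\nrm{D_t}_V\le C$ and $\pi D_t=0$.

\begin{lem}
\label{lem:dec}
For every adaptive chain and every forecast,
\begin{equation}
\label{eq:dec}
\sum_{t=1}^n\bar f(X_t)=\sum_{t=1}^nD_t(X_t)+M_n+W_1(X_1)-W_{n+1}(X_{n+1}),
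\end{equation}
where $M_n=\sum_{t=1}^n\bigl(W_{t+1}(X_{t+1})-K_{\Gamma_t}W_{t+1}(X_t)\bigr)$ is a martingale of mean zero. Moreover,
\begin{equation}
\label{eq:dec2}
\hat P_nf-\pi f-\frac1n\sum_{t=1}^nD_t(X_t)\to0\quad\text{almost surely.}
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:poisson}, $D_t=\bar f+K_{\Gamma_t}W_{t+1}-W_t$. Evaluating at $X_t$ and summing gives \eqref{eq:dec}. The function $W_{t+1}$ is $\F_t$-measurable, so $M_n$ is a martingale. The variables $W_t(X_t)$ are bounded in $L^p$ by Lemma~\ref{lem:lyap}, so Lemma~\ref{lem:av} gives \eqref{eq:dec2}.
\end{proof}

Taking $\Lambda_t$ to be the point mass at $(\Gamma_t,\Gamma_t,\ldots)$ gives the usual decomposition for adaptive MCMC. The choice that leads to an exact criterion is a different one. Disintegrate the parameter law into kernels $\lambda_t(d\g_t\gn\g_{1:t-1})$, and let $\Lambda_t$ be the law of the continuation of $\Gamma_{1:t}$ generated by these kernels. The revisions of this \emph{canonical forecast} are
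\begin{equation}
\label{eq:canon}
D^\lambda_t(x)=\E\bigl[u_{\Gamma_{t:\infty}}(x)\gn\Gamma_{1:t}\bigr]-\E\bigl[u_{\Gamma_{t:\infty}}(x)\gn\Gamma_{1:t-1}\bigr].
\end{equation}
For fixed $\lambda$, this is a function of $\Gamma_{1:t}$ and $x$ only. It does not depend on how $\Gamma$ is coupled to $X$. For every $x$, it integrates to zero in its last parameter against $\lambda_t(\cdot\gn\Gamma_{1:t-1})$.

\subsection{A worst-case adaptation rule}

The next lemma shows that every revision can be turned into bias, without disturbing the parameter law.

\begin{lem}
\label{lem:adv}
Let $\lambda$ be a law on $\G^\N$, let $m\ge1$, and let $T\subset\{m+1,m+2,\ldots\}$ be an infinite arithmetic progression with difference $m$. There is an adaptive chain with $X_1\sim\pi$ and parameter law $\lambda$ for which
\begin{equation}
\label{eq:adv}
\E\bigl[D^\lambda_t(X_t)\gn\F_{t-m}\bigr]=
\begin{cases}
\frac14\,\E\bigl[\,\mu_t|D^\lambda_t-\mu_tD^\lambda_t|\ \big|\ \F_{t-m}\bigr],&t\in T,\\[2pt]
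0,&t\notin T,
\end{cases}
\end{equation}
where $\mu_t=K_{\Gamma_{t-m:t-1}}(X_{t-m},\cdot)$. If $m=1$ one may also take $T=\N$, with $\mu_1=\pi$.
\end{lem}

\begin{proof}
We use the natural filtration, with $\F_0$ trivial, and generate $X_1,\Gamma_1,X_2,\Gamma_2,\ldots$ in this order. The state $X_{t+1}$ is always drawn from $K_{\Gamma_t}(X_t,\cdot)$. Abbreviate $\lambda_t=\lambda_t(\cdot\gn\Gamma_{1:t-1})$.

For $t\notin T$, draw $\Gamma_t$ from $\lambda_t$, ignoring the states. This gives the second line of \eqref{eq:adv}.

For $t\in T$, let $D(\g,x)$ be the value of $D_t^\lambda(x)$ when $\Gamma_t=\g$. Put
\[
\tilde D(\g,x)=D(\g,x)-\int D(\g,y)\,\mu_t(dy),\qquad \chi=\sgn\tilde D,
\]
and
\[
h=\frac14\Bigl(\chi-\int\chi\,d\lambda_t-\int\chi\,d\mu_t+\iint\chi\,d\lambda_t\,d\mu_t\Bigr).
\]
Then $|h|\le1$, and $h$ integrates to zero in each variable separately. Draw $\Gamma_t$ from the probability measure $(1+h(\g,X_t))\,\lambda_t(d\g)$.

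Let $\mathcal H_t=\sigma(\F_{t-m},\Gamma_{1:t-1})$. The parameters $\Gamma_{t-m+1},\ldots,\Gamma_{t-1}$ were drawn without looking at the states, so $X_t$ has conditional law $\mu_t$ given $\mathcal H_t$. Hence $(\Gamma_t,X_t)$ has conditional law $(1+h)\,\lambda_t\otimes\mu_t$. Its first marginal is $\lambda_t$, so $\Gamma$ has law $\lambda$.

Since $\int D\,d\lambda_t=0$, centering $D$ in both variables gives $\tilde D$. Double centering is self-adjoint, and therefore
\[
\E\bigl[D_t^\lambda(X_t)\gn\mathcal H_t\bigr]
=\iint Dh\,d\lambda_t\,d\mu_t
=\frac14\iint\tilde D\chi\,d\lambda_t\,d\mu_t
=\frac14\iint|\tilde D|\,d\lambda_t\,d\mu_t .
\]
Conditioning on $\F_{t-m}$ gives the first line of \eqref{eq:adv}.
\end{proof}

\section{The Strong Law of Large Numbers}
\label{sec:slln}

We can now give the exact criterion for a fixed sampler and test function.

\begin{thm}
\label{thm:main}
Suppose that Assumptions~\ref{as:drift} and~\ref{as:cont} hold, that $|f|\le V$, and that $\lambda$ is any probability measure on $\G^\N$. The following are equivalent.
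\begin{itemize}
\item[(a)] $\hat P_nf\to\pi f$ almost surely, for every adaptive chain with parameter law $\lambda$.
\item[(b)] $\dfrac1n\displaystyle\sum_{t=1}^n\pi|D_t^\lambda|\to0$ almost surely under $\lambda$.
\end{itemize}
The implication from (a) to (b) does not require Assumption~\ref{as:cont}.
\end{thm}

\begin{proof}
We drop the superscript $\lambda$.

Suppose that (b) holds. Let $B_V$ be the Banach space of measurable functions with $\nrm{g}_V<\infty$. By Lemma~\ref{lem:cont}, $\{u_\g:\g\in\G^\N\}$ is compact in $B_V$, and hence so is its closed convex hull $\mathcal C$. Every $D_t$ lies in the compact set $\mathcal D=\mathcal C-\mathcal C$. Let $\mathcal D_0=\{v\in\mathcal D:\pi|v|=0\}$. Since $\mathcal D_0$ is separable, all its members vanish outside a single $\pi$-null set $N$.

Fix $\eps>0$. By compactness there is a $\delta>0$ such that every $v\in\mathcal D$ with $\pi|v|\le\delta$ is within $\eps$ of $\mathcal D_0$. Thus
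\[
|D_t(x)|\le\bigl(\eps+C\ind{\pi|D_t|>\delta}\bigr)V(x),\qquad x\notin N .
\]
By Lemma~\ref{lem:null} the chain visits $N$ only finitely often. By (b), the times with $\pi|D_t|>\delta$ have density zero. Lemma~\ref{lem:lyap} now gives $\av{|D_t(X_t)|}\le C\eps$ almost surely, and (a) follows from \eqref{eq:dec2}.

Suppose that (b) fails, so that $\av{\pi|D_t|}>\eps$ with positive probability for some $\eps>0$. For each $m$ there is then a progression $T$ with difference $m$, as in Lemma~\ref{lem:adv}, such that
\begin{equation}
\label{eq:prog}
\av{\ind{t\in T}\,\pi|D_t|}>\eps/m\quad\text{with positive probability.}
\end{equation}
Consider the chain of that lemma. Applying \eqref{eq:contr} to $|D_t|$ and to $D_t$, and recalling that $\pi D_t=0$, we get
\[
\mu_t|D_t-\mu_tD_t|\ \ge\ \mu_t|D_t|-|\mu_tD_t|\ \ge\ \pi|D_t|-C\theta^mV(X_{t-m}),\qquad t\in T.
\]
Put $Y_t=D_t(X_t)-\frac14\ind{t\in T}\pi|D_t|$. By \eqref{eq:adv}, $\E[Y_t\gn\F_{t-m}]\ge-C\theta^mV(X_{t-m})$ for all $t>m$. Lemmas~\ref{lem:av} and~\ref{lem:lyap} give $\liminf_n n^{-1}\sum_{t\le n}Y_t\ge-C\theta^m$ almost surely. Together with \eqref{eq:dec2} and \eqref{eq:prog}, this shows that with positive probability
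\[
\limsup_{n\to\infty}\,(\hat P_nf-\pi f)\ \ge\ \frac{\eps}{4m}-C\theta^m .
\]
The right side is positive for large $m$, so (a) fails.
\end{proof}

Next we give a sufficient condition that does not involve $f$. It needs neither compactness nor continuity, and the forecasts may use everything in the filtration. The first part replaces Assumption~\ref{as:drift} by a containment condition along the realized path.

\begin{thm}
\label{thm:suff}
Consider an adaptive chain for which $\Gamma$ is forecastable with respect to $(\F_t)$ and $d$.
\begin{itemize}
\item[(a)] If $\inf_{m\geq1}\av{\TV{K_{\Gamma_{t:t+m-1}}(X_t,\cdot)-\pi}}=0$ almost surely, then $\hat P_nf\to\pi f$ almost surely for each bounded $f$.
\item[(b)] Under Assumption~\ref{as:drift}, $\hat P_nf\to\pi f$ almost surely whenever $|f|\le V$.
\end{itemize}
\end{thm}

\begin{proof}
Let $0\le f\le1$. Fix $m$ and $\eps$, and take $\hat\Gamma$ as in Definition~\ref{def:fore}. Put $e_t=\sum_{j<m}d(\Gamma_{t+j},\hat\Gamma_{t+j})$, so that $\av{e_t}\le m\eps$. For fixed $t$, the functions $g_j=K_{\hat\Gamma_{t+j:t+m-1}}f$, $0\le j\le m$, are $\F_t$-measurable and take values in $[0,1]$. Also
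\[
\E\bigl[g_{j+1}(X_{t+j+1})-g_j(X_{t+j})\gn\F_{t+j}\bigr]
=\bigl(K_{\Gamma_{t+j}}-K_{\hat\Gamma_{t+j}}\bigr)g_{j+1}(X_{t+j}).
\]
Summing over $j$ gives $|\E[f(X_{t+m})\gn\F_t]-g_0(X_t)|\le\E[e_t\gn\F_t]$. Replacing one kernel at a time also gives $|g_0(X_t)-K_{\Gamma_{t:t+m-1}}f(X_t)|\le e_t$. By Lemma~\ref{lem:av}, applied to $f(X_{t+m})$ and to $e_t$,
\[
\limsup_{n\to\infty}|\hat P_nf-\pi f|\le2m\eps+\av{\TV{K_{\Gamma_{t:t+m-1}}(X_t,\cdot)-\pi}} .
\]
Let $\eps\to0$ and take the infimum over $m$ to obtain (a).

Under Assumption~\ref{as:drift} the last term is at most $C\theta^m$, by \eqref{eq:contr} and Lemma~\ref{lem:lyap}. The latter also gives $\av{V(X_t)\ind{V(X_t)>M}}\to0$ as $M\to\infty$, so (b) follows by truncating $f$.
\end{proof}

Waning adaptation and simultaneous uniform ergodicity together imply the hypotheses of (a), so this part contains the strong law of \citet[Theorem 9(ii)]{LV24}.

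We now show that forecastability cannot be weakened. For a continuous $k:\G\to[0,1)$, define the \emph{two-state sampler}
\begin{equation}
\label{eq:two}
K_\g(x,\{y\})=\tfrac12\bigl(1+k(\g)\,xy\bigr),\qquad x,y\in\{-1,1\}.
\end{equation}
It is reversible with respect to the uniform law $\pi$, and $K_\g(x,\cdot)\ge(1-k(\g))\pi$. For $f(x)=x$ we have $K_\g f=k(\g)f$, so
\begin{equation}
\label{eq:wk}
u_\g(x)=x\,(1+w_k(\g)),\qquad w_k(\g)=\sum_{m\ge1}k(\g_1)\cdots k(\g_m).
\end{equation}

\begin{thm}
\label{thm:univ}
Let $(\G,\rho)$ be a compact metric space and $\lambda$ a probability measure on $\G^\N$. The following are equivalent.
\begin{itemize}
\item[(a)] For every sampler satisfying Assumptions~\ref{as:drift} and~\ref{as:cont}, every $|f|\le V$ and every adaptive chain with parameter law $\lambda$, we have $\hat P_nf\to\pi f$ almost surely.
\item[(b)] The same holds for the two-state samplers \eqref{eq:two} and $f(x)=x$.
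\item[(c)] The law $\lambda$ is forecastable.
\end{itemize}
\end{thm}

\begin{proof}
Clearly (a) implies (b). If $d$ is continuous, then for each $\eps>0$ there is an $M$ with $d\le\eps+M\rho$. So (c) implies (a), by Theorem~\ref{thm:suff}.

Assume (b). Let $\mathcal V$ be the set of continuous functions $w$ on $\G^\N$ such that
\[
\av{\,\bigl|\E[w(\Gamma_{t:\infty})\gn\Gamma_{1:t}]-\E[w(\Gamma_{t:\infty})\gn\Gamma_{1:t-1}]\bigr|\,}=0
\quad\text{almost surely under }\lambda.
\]
This is a linear space, closed under uniform limits. By Theorem~\ref{thm:main} and \eqref{eq:wk}, it contains every $w_k$.

Fix a continuous $\psi:\G\to\mathbb R$ and take $k=z(1+s\psi)$, with $0<z<1/2$ and $s$ small. The difference quotients of $w_k$ at $s=0$ converge uniformly. So $\mathcal V$ contains the derivative
\[
\sum_{m\ge1}z^m\sum_{j\le m}\psi(\g_j)=\frac1{1-z}\sum_{j\ge1}z^j\psi(\g_j).
\]
Multiplying by $(1-z)/z$ and letting $z\to0$ shows that $\g\mapsto\psi(\g_1)$ belongs to $\mathcal V$. Subtracting this term and repeating, we find that $\g\mapsto\psi(\g_j)$ belongs to $\mathcal V$ for every $j$. Now $\psi(\Gamma_t)-\E[\psi(\Gamma_t)\gn\Gamma_{1:t-m}]$ is the sum of the $m$ successive revisions of the conditional expectation of $\psi(\Gamma_t)$. Hence
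\begin{equation}
\label{eq:psi}
\av{\,\bigl|\psi(\Gamma_t)-\E[\psi(\Gamma_t)\gn\Gamma_{1:t-m}]\bigr|\,}=0\quad\text{almost surely.}
\end{equation}

Let $c_1,\ldots,c_J$ be an $\eps$-net of $\G$ and put $\psi_i=\rho(\cdot,c_i)$. Let $\hat\Gamma_t$ be the first $c_i$ that minimizes $\E[\psi_i(\Gamma_t)\gn\Gamma_{1:t-m}]$. Comparing it with the point of the net nearest to $\Gamma_t$, we get
\[
\rho(\Gamma_t,\hat\Gamma_t)\le\eps+2\max_{i}\bigl|\psi_i(\Gamma_t)-\E[\psi_i(\Gamma_t)\gn\Gamma_{1:t-m}]\bigr| .
\]
Now (c) follows from \eqref{eq:psi}.
\end{proof}

\begin{rem}
For a single sampler, condition (b) of Theorem~\ref{thm:main} can be strictly weaker than forecastability. Take $\G=[2/5,3/4]$ and $k(\g)=\g$ in \eqref{eq:two}. Put $v_1=1$. At time $t$, choose $v_{t+1}\in\{1,3/2\}$ by any rule, for instance according to the sign of $X_t$, and set $\Gamma_t=v_t/(1+v_{t+1})$. Iterating $v_t=\Gamma_t(1+v_{t+1})$ gives $w_k(\Gamma_{t:\infty})=v_t$, which is determined by $\Gamma_{1:t-1}$. Thus $D_t^\lambda=0$ and the SLLN holds, although the parameter reacts to the current state at every step.
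\end{rem}

For finite $\G$ the criterion becomes a statement about entropy. Write $\lambda(\g_{1:n})$ for the probability of a word. The \emph{packing entropy} of $\calS\subset\G^\N$ is the infimum, over countable covers $\calS\subset\bigcup_i\calS_i$, of
\[
\sup_i\ \limsup_{n\to\infty}\frac1n\log\#\{\g_{1:n}:\g\in\calS_i\}.
\]
It is a constant multiple of the packing dimension, and for a closed shift-invariant set it is the topological entropy. We use the following variational principle \citep[Theorem 1.3]{FH12}. If $\calS$ is nonempty and analytic, its packing entropy is the supremum of $\int\limsup_n\bigl(-n^{-1}\log\lambda(\g_{1:n})\bigr)\,\lambda(d\g)$ over all Borel probability measures $\lambda$ carried by $\calS$.

\begin{cor}
\label{cor:ent}
Let $\G$ be finite. The conditions of Theorem~\ref{thm:univ} hold if and only if
\begin{equation}
\label{eq:zero}
n^{-1}\log\lambda(\Gamma_{1:n})\to0\quad\text{almost surely.}
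\end{equation}
Consequently, for a nonempty analytic $\calS\subset\G^\N$, the requirement that $\Gamma\in\calS$ almost surely guarantees the SLLN for all samplers satisfying Assumption~\ref{as:drift} and all $|f|\le V$ if and only if $\calS$ has zero packing entropy.
\end{cor}

\begin{proof}
Let $p_t=\lambda_t(\cdot\gn\Gamma_{1:t-1})$. The variables $-\log p_t(\Gamma_t)$ are bounded in $L^2$, and their conditional means are the Shannon entropies $H(p_t)$. By Lemma~\ref{lem:av}, \eqref{eq:zero} is equivalent to $\av{H(p_t)}=0$. The functions $H(p)$ and $1-\max_\g p(\g)$ are continuous on the simplex and have the same zeros. So \eqref{eq:zero} is also equivalent to $\av{1-\max_\g p_t(\g)}=0$.

Every guess of $\Gamma_t$ based on $\Gamma_{1:t-1}$ is wrong with conditional probability at least $1-\max_\g p_t(\g)$, with equality for a mode of $p_t$. By Lemma~\ref{lem:av} again, forecastability implies \eqref{eq:zero}, and \eqref{eq:zero} implies that the mode is wrong with frequency zero. Iterating the mode $m$ times gives an $m$-step forecast. It is wrong at time $t$ only if the mode is wrong at one of the times $t-m+1,\ldots,t$. This proves the first claim, and the second follows from the variational principle.
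\end{proof}

For kernels with a spectral gap, zero entropy suffices without any drift, minorization or containment hypothesis. It remains necessary in this class, since the class contains the two-state samplers.

\begin{prop}
Let $\G$ be finite, and suppose that each $K_\g$ has norm at most $\theta<1$ on the functions of mean zero in $L^2(\pi)$. If the law of $X_1$ is absolutely continuous with respect to $\pi$ and \eqref{eq:zero} holds, then $\hat P_nf\to\pi f$ almost surely for each bounded $f$.
\end{prop}

\begin{proof}
Assume $|\bar f|\le1$. For a word $\g\in\G^n$, let $P_\g$ be the law of the nonadaptive chain with these parameters, started from $\pi$. We first recall the standard Chernoff bound. Split $L^2(\pi)$ into the constants and their orthogonal complement. For $|s|\le1$, the four blocks of the operator $e^{s\bar f}K_{\g_t}$ have norms bounded by the entries of
\[
A=\begin{pmatrix}1+s^2&2|s|\\2|s|&\theta+2|s|\end{pmatrix}.
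\]
Thus $\int e^{sn\hat P_n\bar f}\,dP_\g\le\nrm{A}^n$, and $\nrm{A}=1+O(s^2)$. Hence for each $\eps>0$ there is a $c>0$ such that $P_\g(|\hat P_n\bar f|>\eps)\le2e^{-cn}$ for all $n$ and $\g$.

Let $B$ be the set where the density of $X_1$ is at most $M$. Conditioning successively on $\F_{n-1},\ldots,\F_1$, and dropping one constraint $\Gamma_t=\g_t$ at each step, gives
\[
\P\bigl(X_1\in B,\ \Gamma_{1:n}=\g,\ |\hat P_n\bar f|>\eps\bigr)\le M\,P_\g\bigl(|\hat P_n\bar f|>\eps\bigr)\le2Me^{-cn}.
\]
At most $e^{cn/2}$ words have $\lambda(\g)\ge e^{-cn/2}$, and by \eqref{eq:zero}, $\Gamma_{1:n}$ is among them for all large $n$. Sum over these words, apply the Borel--Cantelli lemma, and let $M\to\infty$.
\end{proof}

\section{Finite-Sample Bounds for Adaptive Markov Chains}
\label{sec:finite}

In this section, unless stated otherwise, $0\le f\le1$ and $K_\g(x,\cdot)\ge m_0\xi$ for all $\g$ and $x$. We put $\theta=1-m_0$. Each kernel then contracts the oscillation $\osc g=\sup g-\inf g$ by the factor $\theta$, so that $\nrm{u_\g}_\infty\le\osc u_\g\le1/m_0$.

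\subsection{Bounding the error via forecast revisions}

For $s>t\ge0$, let $\hat\Gamma_{t,s}$ be any $\F_t$-measurable guess of $\Gamma_s$, and put $\hat\Gamma_{t,t}=\Gamma_t$. Define
\[
r_t=\min\Bigl\{1,\ \sum_{j\ge0}\theta^j\,d\bigl(\hat\Gamma_{t,t+j},\hat\Gamma_{t-1,t+j}\bigr)\Bigr\}.
\]
This quantity is determined by the run up to time $t$.

\begin{thm}
\label{thm:upper}
For every adaptive chain and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\hat P_nf-\pi f|\le\frac1{m_0}\left(\sqrt{\frac{\log(2/\delta)}{2n}}+\frac2n\Bigl(1+\sum_{t=1}^nr_t\Bigr)\right).
\]
Moreover, $|\E\hat P_nf-\pi f|\le\dfrac2{m_0n}\Bigl(1+\displaystyle\sum_{t=1}^n\E r_t\Bigr)$.
\end{thm}

\begin{proof}
Iterating \eqref{eq:poisson} gives
\[
u_\g-u_{\g'}=\sum_{j\ge1}K_{\g_{1:j-1}}\bigl(K_{\g_j}-K_{\g'_j}\bigr)u_{\g'_{j+1:\infty}} .
\]
The $j$th term has $\pi$-mean zero and oscillation at most $2\theta^{j-1}d(\g_j,\g'_j)/m_0$. Let $\Lambda_t$ be the point mass at $(\hat\Gamma_{t,s})_{s>t}$. It follows that $\nrm{D_t}_\infty\le2r_t/m_0$.

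In \eqref{eq:dec}, the boundary terms contribute at most $2/m_0$. Each increment of $M_n$ lies conditionally in an interval of length $1/m_0$, so the Azuma--Hoeffding inequality gives $\P(|M_n|>y)\le2\exp(-2m_0^2y^2/n)$. Both claims follow.
\end{proof}

\subsection{Matching lower bounds}

\begin{thm}
\label{thm:lower}
Suppose that $K_\g(x,\cdot)\ge m_0\pi$ for all $\g$ and $x$, and fix $\lambda$. With the supremum taken over all adaptive chains with parameter law $\lambda$,
\[
\frac{m_0}8\sum_{t=1}^n\E\,\pi|D_t^\lambda|-\frac1{m_0}
\ \le\ \sup\ n\,|\E\hat P_nf-\pi f|
\ \le\ \sum_{t=1}^n\E\nrm{D_t^\lambda}_\infty+\frac2{m_0}.
\]
A single chain satisfies the lower bound for all $n$.
\end{thm}

\begin{proof}
The upper bound is immediate from \eqref{eq:dec}. For the lower bound, use the chain of Lemma~\ref{lem:adv} with $m=1$ and $T=\N$. Then $\mu_t\ge m_0\pi$. Since $\pi D_t^\lambda=0$, every constant $c$ satisfies $|c|\le\pi|D_t^\lambda-c|$, and so $\pi|D^\lambda_t-c|\ge\frac12\pi|D^\lambda_t|$. Thus \eqref{eq:adv} gives $\E D^\lambda_t(X_t)\ge\frac{m_0}8\E\,\pi|D^\lambda_t|$. Take expectations in \eqref{eq:dec}, noting that $\E W_1(X_1)=\pi W_1=0$.
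\end{proof}

On a finite state space with $\pi>0$ the two sums are comparable. The theorem then determines the order of the worst-case bias for every parameter law.

Now let $\G$ be finite, and suppose that we know only that $\Gamma_{1:n}$ lies in a nonempty set $\calS\subset\G^n$. The prefixes of the words of $\calS$ form a rooted tree. Give its leaves rank $0$. If $i$ is the largest rank among the children of a vertex, give that vertex rank $i+1$ when at least two children have rank $i$, and rank $i$ otherwise. The rank of the root is the \emph{Horton--Strahler number} $\rk\calS$. It is at most $\log_2|\calS|$.

\begin{cor}
\label{cor:rank}
Let $b(\calS)$ be the supremum of $n|\E\hat P_nf-\pi f|$ over all samplers with minorization constant $m_0$, all $0\le f\le1$, and all adaptive chains with $\Gamma_{1:n}\in\calS$. Then
\[
\frac{m_0(1-m_0)}{64}\rk\calS-\frac1{m_0}\ \le\ b(\calS)\ \le\ \frac2{m_0}\,(1+\rk\calS).
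\]
\end{cor}

\begin{proof}
For the upper bound, forecast that the path will always pass to the first child of largest rank, and that it will equal a fixed letter after time $n$. If the forecast of $\Gamma_t$ is right, then $r_t=0$. If it is wrong, the rank of the current vertex drops by at least one. Hence $\sum_{t\le n}r_t\le\rk\calS$, and Theorem~\ref{thm:upper} applies.

For the lower bound, define $\lambda$ by walking down from the root. If the current vertex has a child of the same rank, move to it. Otherwise call the vertex a \emph{split}, and toss a fair coin between two fixed children whose rank is one less. After time $n$, repeat a fixed letter. Every path meets exactly $\rk\calS$ splits.

Choose the values $k(\g)\in\{0,\theta\}$ by independent fair coins. The two letters offered at any split then get different values with probability $1/2$. So we may fix a $k$ for which the expected number of such splits along the path is at least $\frac12\rk\calS$. Use the sampler \eqref{eq:two} and $f(x)=(1+x)/2$. At such a split, occurring at time $t$, we have $w_k(\Gamma_{t:\infty})=0$ for one letter and $w_k(\Gamma_{t:\infty})\ge\theta$ for the other. By \eqref{eq:wk}, $\pi|D_t^\lambda|\ge\theta/4$ there. Thus $\sum_{t\le n}\E\,\pi|D_t^\lambda|\ge\frac\theta8\rk\calS$, and Theorem~\ref{thm:lower} completes the proof.
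\end{proof}

In particular, for constraints $\calS_n\subset\G^n$, the worst-case bias is negligible on the Monte Carlo scale $n^{-1/2}$ if and only if $\rk\calS_n=o(\sqrt n)$.

\subsection{Example: Application to Learned Samplers}
\label{sec:apps}

Proposal distributions are often fitted to the output of the chain by stochastic gradient methods; see for example \citet{GRV22}. Existing theory asks that the learning rate tend to zero, and that the kernel depend regularly on the parameter. Both requirements can be dropped if the training data are drawn from the whole history.

Fix a batch size $B$ and let
\begin{equation}
\label{eq:replay}
\Gamma_t=\Phi_t\bigl(\Gamma_{t-1},\zeta_t,X_{I_{t,1}},\ldots,X_{I_{t,B}}\bigr).
\end{equation}
Here the $\Phi_t$ are arbitrary measurable maps, the $\zeta_t$ are auxiliary random variables, and each $I_{t,i}$ is uniform on $\{1,\ldots,t\}$. We assume that $\Gamma_0$, the $\zeta_t$ and the $I_{t,i}$ are jointly independent of the randomness used to move the chain. The parameter may be of any dimension, and may include the internal state of an optimizer.

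\begin{thm}
\label{thm:replay}
Under Assumption~\ref{as:drift}, the chain adapted by \eqref{eq:replay} satisfies $\hat P_nf\to\pi f$ almost surely whenever $|f|\le V$. Under the minorization of this section, Theorem~\ref{thm:upper} applies to it with
\[
\sum_{t=1}^n\E r_t\le\frac{B(1+\log n)}{m_0^2}.
\]
\end{thm}

\begin{proof}
By the independence assumption, we may include $\Gamma_0$ and all the $\zeta_t$ and $I_{t,i}$ in $\F_0$. Take $d$ to be the discrete metric. Define $\hat\Gamma_{t,s}$ by running \eqref{eq:replay} up to time $s$, with a fixed point $x_*\in\Omega$ substituted for each of $X_{t+1},X_{t+2},\ldots$.

We have $\hat\Gamma_{t-m,t}=\Gamma_t$ unless an index larger than $t-m$ is drawn at one of the times $t-m+1,\ldots,t$. For $t>m$, this event $E_t$ has probability at most $Bm^2/(t-m)$. So $\sum_tt^{-1}\mathbf 1_{E_t}<\infty$ almost surely, and $\av{\mathbf 1_{E_t}}=0$ by Kronecker's lemma. Thus $\Gamma$ is forecastable, and Theorem~\ref{thm:suff} applies.

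Similarly, $\hat\Gamma_{t,t+j}=\hat\Gamma_{t-1,t+j}$ unless the index $t$ is drawn at one of the times $t,\ldots,t+j$. This has probability at most $B(j+1)/t$. Hence $\E r_t\le\sum_j\theta^jB(j+1)/t=B/(m_0^2t)$.
\end{proof}

Under minorization, then, the bias is $O(n^{-1}\log n)$ and the error is of the usual order $n^{-1/2}$ in probability, even if the kernel never settles down. By Theorem~\ref{thm:univ}, no such guarantee is possible for arbitrary rules that train on the most recent states.

\begin{rem}
Forecastability must be measured in a distance that controls the kernels. In particular, uniform convergence of $\Gamma_t$ is not enough without continuity in $\g$. Take \eqref{eq:two} with $\G=[-1,1]$ and the discontinuous function $k(\g)=\frac12\ind{\g>0}$, and let $\Gamma_t=2^{-t}X_t$. Then $\Gamma_t\to0$ uniformly and $m_0=1/2$. But $(X_t)$ is a Markov chain that moves to $1$ with probability $3/4$ from $1$, and with probability $1/2$ from $-1$. The frequency of the state $1$ therefore tends to $2/3$ instead of $1/2$. The kernels extend to Feller kernels on $\mathbb R$ by clipping $x$ to $[-1,1]$. So Theorem 5.7 of \citet{KB08} needs an additional hypothesis, such as total variation continuity of $\g\mapsto K_\g$, uniformly in the state.
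\end{rem}

\appendix
\section{Technical lemmas}

\begin{lem}
\label{lem:av}
Let $(Y_t)$ be adapted to a filtration $(\mathcal H_t)$ and bounded in $L^r$ for some $r>1$. Then almost surely $Y_n/n\to0$ and, for each $m\ge1$,
\[
\frac1n\sum_{t=1}^n\bigl(Y_t-\E[Y_t\gn\mathcal H_{t-m}]\bigr)\to0 .
\]
\end{lem}

\begin{proof}
The first claim follows from the Borel--Cantelli lemma. The summand in the second is the sum over $0\le j<m$ of $\E[Y_t\gn\mathcal H_{t-j}]-\E[Y_t\gn\mathcal H_{t-j-1}]$. For each $j$, these form a martingale difference sequence bounded in $L^r$. Chow's strong law \citep[Theorem 2.18]{HH80} says that the averages of such a sequence tend to zero almost surely.
\end{proof}

\begin{lem}
\label{lem:lyap}
Under Assumption~\ref{as:drift}, every adaptive chain has $\sup_t\E V(X_t)^p<\infty$, and almost surely
\[
\av{V(X_t)^q}\le\frac{b^q}{1-a^q},\qquad1\le q<p .
\]
Consequently, $\av{Z_tV(X_t)}=0$ whenever $0\le Z_t\le1$ and $\av{Z_t}=0$.
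\end{lem}

\begin{proof}
The first claim follows by iterating the drift inequality. Put $S_n=\sum_{t\le n}V(X_t)^q$. Lemma~\ref{lem:av} with $r=p/q$ gives $S_n\le a^qS_n+nb^q+o(n)$, which is the second claim. The third follows from H\"older's inequality with any $q\in(1,p)$.
\end{proof}

\begin{lem}
\label{lem:cont}
Under Assumptions~\ref{as:drift} and~\ref{as:cont}, the map $\g\mapsto u_\g$ is continuous from $\G^\N$ to $B_V$.
\end{lem}

\begin{proof}
If $|g|\le V$, H\"older's inequality gives
\[
|(K_\g-K_{\g'})g|\le\bigl(2d(\g,\g')\bigr)^{1-1/p}\bigl(K_\g V^p+K_{\g'}V^p\bigr)^{1/p}\le C\,d(\g,\g')^{1-1/p}\,V .
\]
So $K_\g$ depends continuously on $\g$ as an operator on $B_V$. Each term of the series defining $u_\g$ is therefore continuous, and the series converges uniformly by \eqref{eq:contr}.
\end{proof}

\begin{lem}
\label{lem:null}
Under Assumptions~\ref{as:drift} and~\ref{as:cont}, an adaptive chain almost surely visits any given $\pi$-null set $N$ only finitely often.
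\end{lem}

\begin{proof}
Let $\G_0$ be a countable dense subset of $\G$. Put $N_0=N$ and
\[
N_{j+1}=N_j\cup\{x:K_\g(x,N_j)>0\text{ for some }\g\in\G_0\}.
\]
By invariance of $\pi$, the set $N'=\bigcup_jN_j$ is null. For $x\notin N'$ we have $K_\g(x,N')=0$ for all $\g\in\G_0$, and hence for all $\g$ by continuity. So the chain never returns to $N'$ after leaving it.

Since $\pi V<L$, we have $\pi(V\le L)>0$. Invariance gives $\pi\ge m_0\,\pi(V\le L)\,\xi$, so $\xi(N')=0$. By Lemma~\ref{lem:lyap}, $V(X_t)\le L$ infinitely often. At each such time, the next state lies outside $N'$ with conditional probability at least $m_0$. The conditional Borel--Cantelli lemma completes the proof.
\end{proof}

\end{document}
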